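# Sampling from Polytopes in Subcubic Time via Accelerated Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamiltonian Monte Carlo (HMC) with long, varying integration times gains a square root over diffusive samplers. We ask whether this gain extends to the uniform distribution on a polytope, and to actual running time. For $m$ constraints in $n$ dimensions, a recent sampler takes $\widetilde O(m)$ iterations, which matches the Poincaré constant in the metric of the logarithmic barrier. Its cost is about $n^{3.37}$ when $m=O(n)$. We give an HMC algorithm whose total integration time in the barrier metric is $\widetilde O(\sqrt m)$, the iteration count of interior-point methods. For $m=O(n)$, it samples to total variation error $\epsilon$ in $\widetilde O(n^{2.5})$ expected arithmetic operations, with polylogarithmic dependence on $1/\epsilon$. It starts from an interior point and needs no rounding of the polytope. We also compute the volume to relative error $\epsilon$ in $\widetilde O(m^{2.6875}/\epsilon^2)$ operations. To our knowledge, these are the first subcubic bounds for either problem.

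## 1 Introduction

Sampling from a polytope and computing its volume are classical tasks for Markov chain Monte Carlo (Dyer et al., 1991). For general convex bodies, rounding takes $\widetilde O(n^{3.5})$ membership queries (Jia et al., 2020). With explicit constraints one can use the barriers of interior-point methods instead. From a warm start, the Dikin walk takes $\widetilde O(mn)$ steps (Kannan & Narayanan, 2012). Riemannian HMC takes $\widetilde O(mn^{2/3})$ steps (Lee & Vempala, 2018), or $\widetilde O(m^{1/3}n^{4/3})$ with Lewis weights (Gatmiry et al., 2024). Most recently, Gu et al. (2026) obtain $\widetilde O(m)$ iterations of cost $O(mn^{\omega-1})$ each, where $\omega$ is the matrix multiplication exponent. Their iteration count nearly matches the Poincaré constant for the logarithmic barrier, which is the natural limit of diffusive motion. Linear programming, by comparison, needs only $\widetilde O(\sqrt m)$ iterations (Renegar, 1988), and Vaidya (1989) brought its cost to $\widetilde O(n^{2.5})$ for $m=O(n)$.

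HMC is a natural candidate for the missing square root. Wang & Wibisono (2023) show that integration times taken from Chebyshev roots reduce the iteration count of ideal HMC on Gaussians from order $\kappa$ to order $\sqrt\kappa$, where $\kappa$ is the condition number. They ask for acceleration beyond quadratic potentials. For smooth log-concave targets, random integration times are known to provide it (Lu & Wang, 2022; Eberle & Lörler, 2024; Mitra et al., 2026). These guarantees concern the exact flow. On a polytope one must also pay for the boundary, for a suitable metric, and for a warm start. Does acceleration still pay once all of these are charged?

We show that it does. Theorem 1 gives a sampler with expected cost
$$\widetilde O\big(mn^{3/2}\min\{m/n,\,n\}^{3/8}\big),$$
which is $\widetilde O(n^{2.5})$ for $m=O(n)$ and at most $\widetilde O(mn^{1.875})$ for every $m$. Theorem 2 computes the volume at cost $\widetilde O(m^{43/16}/\epsilon^2)$.

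The algorithm follows the densities $e^{-\theta\phi}$, where $\phi$ is the logarithmic barrier, as $\theta$ decreases. Halving $\theta$ takes at most about $\sqrt{m\theta}$ annealing steps. A diffusion needs time $1/\theta$ per step, whereas we use an integration time of about $1/\sqrt\theta$, so the product is $\sqrt m$ at every scale. Three further ingredients turn this into a running time. We replace the nonlinear part of the force by random reflections, and prove that they preserve acceleration. We take the metric at the mean of the target, and prove that the means travel a distance of only $\widetilde O(\sqrt m)$, so that low-rank updates suffice. Finally, a recursion keeps each particle independent of the metric that moves it.

Several of the tools are borrowed. Barrier annealing appears in Lee & Vempala (2018) and Kook & Vempala (2024), following Cousins & Vempala (2018). Reflections for individual factors, their combination with a Hamiltonian flow, and control variates come from Bouchard-Côté et al. (2018), Vanetti et al. (2017), and Bierkens et al. (2019). Lazy checking of constraints is due to Mangoubi & Vishnoi (2019), and Lu & Luo (2026) use a related thinning scheme. Our matrix updates follow Vaidya (1989), Cohen et al. (2021), and Lee & Vempala (2021). Tuning half of an ensemble with the other half is standard (Foreman-Mackey et al., 2013).

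## 2 Preliminaries

### 2.1 Setting

After a translation and a scaling of rows, a bounded polytope with a known interior point has the form
$$K=\{x\in\mathbb R^n: s_i(x)\ge0,\ i\in[m]\},\qquad s_i(x):=1+a_i^\top x,\quad a_i\ne0 .$$
Let $A$ have rows $a_i^\top$. We are given $\epsilon\in(0,1/2)$ and a number $R$ such that every slack $s_i$ is at most $R$ on $K$. Put
$$D:=mR/\epsilon,\qquad \delta:=D^{-C_0},\qquad \Lambda:=3\log(1/\delta),$$
where $C_0$ is a large absolute constant. By enlarging $R$, we assume that $D$ is large in terms of $C_0$. The notation $\widetilde O$ hides powers of $\log D$. The letter $C$ denotes absolute constants that do not depend on $C_0$. A quantity is *negligible* if it is at most $D^C\delta$.

Real arithmetic, elementary functions, and uniform and Gaussian draws have unit cost. Matrices of size $k\times k$ can be multiplied and inverted in $O(k^{19/8})$ operations (Le Gall, 2014).

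A procedure *maps $\mu$ to $\nu$ in time $\mathcal T$* if, on input with law $\mu$, one can define a failure event of negligible probability such that
$$\mathbb P(\text{output}\in\cdot\,,\ \text{no failure})\le\nu(\cdot),\qquad \mathbb E[\text{cost};\ \text{no failure}]\le\mathcal T .$$
By maximal coupling, the first condition can be met whenever the output law is within negligible total variation (TV) distance of $\nu$. Times and failure probabilities add under composition.

### 2.2 HMC with reflections

Let $V:\mathbb R^n\to\mathbb R$ be smooth with bounded Hessian, and let $\tilde\pi\propto e^{-V}$ be a probability density. Fix a mass matrix $M\succ0$ and functions $g_i\in C_c^\infty(\mathbb R^n)$, and put $r_i^2:=a_i^\top M^{-1}a_i$. The particle follows
$$\dot x=v,\qquad M\dot v=-\nabla V(x)+\sum_i g_i(x)a_i. \tag{1}$$
In addition, for each $i$ it undergoes the reflection
$$v\leftarrow v-2r_i^{-2}(a_i^\top v)M^{-1}a_i\quad\text{at rate}\quad \lambda_i:=\big(g_i(x)\,a_i^\top v\big)_+ . \tag{2}$$
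When all $g_i$ vanish, this is the Hamiltonian flow.

> **Algorithm 1: One iteration of HMC with reflections**
> 1. With probability $1/2$, return $x$.
> 2. Otherwise draw $v\sim\mathcal N(0,M^{-1})$ and an integration time $\eta\sim\mathrm{Uniform}[0,T]$.
> 3. Run (1)–(2) from $(x,v)$ for time $\eta$ and return the position.

We write $Q$ for its Markov kernel. The next lemma is standard (see Vanetti et al., 2017).

**Lemma 1.** *Started from $\tilde\pi\otimes\mathcal N(0,M^{-1})$, the process is stationary, and $(x_{T-t},-v_{T-t})_{t\le T}$ has the same law as $(x_t,v_t)_{t\le T}$.*

### 2.3 The barrier path

For $\theta>0$ and $\beta\ge0$, consider the density on $K$ given by
$$\pi\propto e^{-U},\qquad U:=\theta\phi+\beta\psi,\qquad \phi:=-\sum_i\log s_i,\qquad \psi:=\sum_i s_i .$$
Let $h_i$ and $\sigma_i$ be the mean and standard deviation of $s_i$ under $\pi$. For a positive vector $u$, define
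$$H(u):=\sum_i a_ia_i^\top/u_i^2,\qquad B(u):=H(u)^{-1}A^\top,$$
and put $\rho_i^2:=a_i^\top(\theta H(h))^{-1}a_i$.

**Lemma 2.** *Under $\pi$, the following hold.*

(a) *$\sigma_i\le h_i$. For $t>0$, $\ \mathbb P(|s_i-h_i|\ge t\sigma_i)\le e^{1-t}$ and $\mathbb P(s_i\le th_i)\le Ct$.*

(b) *$\mathrm{Cov}(x)\preceq2(\theta H(h))^{-1}$. In particular $\sigma_i\le\sqrt2\rho_i$.*

(c) *$\mathrm{Var}(U)\le n$, $\ \mathrm{Var}(\theta\phi)\le m\theta$, and $\mathbb E\langle\nabla U,x\rangle=n$.*

Round $D^{10}$ up to a power of two, $\Theta$. Round $n/m$, $D^{-2}$ and $1/(m\Lambda)$ down to powers of two, $\theta_*$, $\beta_{\rm end}$ and $\theta_{\rm end}$. The path has three stages:
$$(\theta,\beta):\quad(\Theta,\Theta)\to(\theta_*,\theta_*)\to(\theta_*,\beta_{\rm end})\to(\theta_{\rm end},\beta_{\rm end}).$$
Note that $\beta\le\theta$ throughout. Each stage consists of *epochs*, in which the moving parameters are halved. There are at most $\Lambda$ epochs.

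An epoch that starts with $\theta=\theta_0$ is cut into
$$N:=\Big\lceil6\Lambda\big(1+\sqrt{\min\{n,m\theta_0\}}\big)\Big\rceil=\widetilde O\big(\sqrt{\min\{n,m\theta_0\}}\big) \tag{3}$$
equal linear steps. The resulting densities are called *phases*, and consecutive phases are *neighbors*.

**Lemma 3.**

(a) *Neighbors $\pi,\pi'$ satisfy $\mathbb E_\pi(\pi'/\pi)^\Lambda\le e$, $\ |\log(h_i'/h_i)|\le1/\Lambda$, and $|h_i'-h_i|\le\rho_i$.*

(b) *Phases $j,j'$ of one epoch satisfy $\|\log h^{(j)}-\log h^{(j')}\|_2\le12\sqrt m\,|j-j'|/N$.*

(c) *The first phase is within TV distance $C\epsilon/D$ of $\mathcal N(0,(\Theta A^\top A)^{-1})$. Up to relative error $C\epsilon/D$, its normalizing constant is the Gaussian integral $e^{-\Theta m}\int_{\mathbb R^n} e^{-\Theta\|Ax\|^2/2}dx$.*

(d) *In the last phase, $U\ge-1$ on $K$ and $U\le1$ on $K':=(1-D^{-2})K$. Moreover $\mathrm{vol}(K')\ge(1-\epsilon/D)\mathrm{vol}(K)$.*

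Lemmas 1–3 are proved in Appendix A.

Call $z\in\mathbb R^m$ an *estimate* for $\pi$ if $|z_i-h_i|\le\sigma_i/(10\Lambda)$ for all $i$. By Lemma 2(a) and Bernstein's inequality, the mean slack vector of at least $q:=\lceil\Lambda^4\rceil$ independent samples is an estimate, except with negligible probability.

## 3 Accelerated HMC along the barrier path

Our main result is the following.

**Theorem 1.** *There is an algorithm that, given $A$, $R$ and $\epsilon$, returns a point whose law is within TV distance $\epsilon$ of the uniform distribution on $K$. Its expected cost is*
$$\widetilde O\big(mn^{3/2}\min\{m/n,\,n\}^{3/8}\big).$$

The proof rests on the next lemma, which says when reflections preserve acceleration. No upper bound on the Hessian enters its conclusion.

**Lemma 4.** *Suppose that $\nabla^2V=\sum_id_i(x)a_ia_i^\top$ with $d_i>0$, and that for some $\tau\ge1$, at every point,*
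$$\nabla^2V\succeq\tau^{-2}M,\qquad |g_i|\le\tau r_id_i,\qquad \sum_i\frac{g_i^2}{d_ir_i^2}\,a_ia_i^\top\preceq\tau^2M. \tag{4}$$
*Then, with $T=36\tau$, every mean-zero $f\in L^2(\tilde\pi)$ satisfies $\|Qf\|^2\le\big(1-\frac1{80\tau^2}\big)\|f\|^2$.*

The proof is in Appendix B.

**Sampling one phase.** Set
$$L:=\lceil4\log\Lambda\rceil,\qquad \Gamma:=2\Lambda e^{L+1},\qquad \tau:=10\Gamma^2,\qquad T:=36\tau .$$
All of these are $\widetilde O(1)$. A pair $(u,z)$ *fits* a phase $\pi$ if $\|\log u-\log h\|_\infty\le L+1$ and $z$ is an estimate for $\pi$ or for a neighbor. Given such a pair, we use
$$\boxed{\ M=\theta H(u),\qquad g_i=\frac\theta{z_i}-\frac\theta{s_i}-\frac{\delta r_i}{s_i^2},\qquad M\dot v=-\sum_i\Big(\beta-\frac\theta{z_i}\Big)a_i\ } \tag{5}$$
These are the dynamics (1)–(2) for the potential $U+\sum_i\delta r_i/s_i$, whose last term is a very thin wall. The force is constant, so the trajectory is a parabola between reflections.

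The reflections are simulated lazily. Put $\nu_i:=3\Lambda r_i(\Lambda+\Gamma\theta r_i/z_i)$. A *check* of constraint $i$ evaluates $s_i$ and $\dot s_i$. Every constraint is checked at time $0$. After a check that finds $s_i=\hat s$, do the following.

1. Draw a standard exponential variable $\mathcal E$.
2. Schedule the next check of $i$ after time $\frac{\hat s}{2\nu_i}\min\{1,\mathcal E\}$.
3. If $\mathcal E<1$, reflect at that check with probability $\lambda_i\hat s/(2\nu_i)$.

We abort if a check finds a nonpositive slack or a probability above one. A *run* consists of $\lceil80\tau^2\Lambda\rceil$ iterations simulated in this way.

**Lemma 5.** *Let $(u,z)$ fit $\pi$. There are a set $\Omega\subset K$ and an instance of Algorithm 1 that agrees with (5) on $\Omega$, satisfies (4), and has the following properties.*

(a) *$\mathrm{TV}(\pi,\tilde\pi)$ and $\tilde\pi(\Omega^c)$ are negligible, and $\tilde\pi\le2\pi$ on $\Omega$.*

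(b) *Outside an event of negligible probability, a stationary trajectory stays in $\Omega$ and is reproduced by the lazy simulation. Outside that event, the expected number of checks is $\widetilde O(m+\sqrt{mn/\theta})$.*

(c) *Given $B(u)$, a run maps any neighbor of $\pi$ to $\pi$ in time $\widetilde O(mn+n\sqrt{mn/\theta})$.*

The proof is in Appendix C. Time $T$ with mass $\theta H(u)$ corresponds to time $T/\sqrt\theta$ with mass $H(u)$. So the integration time in the barrier metric grows along the path, and by (3) its total is $\widetilde O(\sqrt m)$.

**Maintaining the metric.** We must learn $u$ from particles and change few of its coordinates at a time. However, Lemma 5 requires the moving particle to be independent of $(u,z)$. Algorithm 2 meets both requirements. In an epoch, let $k_0:=N$ and $k_{l+1}:=\lfloor k_l^{3/4}\rfloor$, so that $k_L=1$.

> **Algorithm 2: Move$(S,I,l,u,z)$**
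>
> Here $S$ is a list of $q2^{L-l}$ particles, and $I$ is an interval of at most $k_l$ steps.
> 1. If $l=L$, apply a run for the last phase of $I$ to each particle, using $(u,z)$, and return.
> 2. Split $S$ into two halves. Cut $I$ into consecutive pieces of $k_{l+1}$ steps, the last possibly shorter.
> 3. For each piece $I'$ in order, and for each half $S'$ in turn:
>    - Let $z'$ be the current mean slack vector of the other half.
>    - Form $u'$ from $u$ by replacing $u_i$ with $z_i'$ whenever $|\log(u_i/z_i')|>l+\frac12$. If $l=0$, take $u'=z'$.
>    - Compute $B(u')$ and call Move$(S',I',l+1,u',z')$.

Each $u'$ is formed from $u$, never from an earlier $u'$. We can now prove the theorem.

*Proof of Theorem 1.* Draw $q2^L$ particles from the Gaussian in Lemma 3(c), and call Move with $l=0$ on each epoch.

*Correctness of Move.* A call with $l\ge1$ is *valid* if, at one endpoint of $I$, the vector $z$ is an estimate and $\|\log u-\log h\|_\infty\le l$. Calls with $l=0$ are always valid. We show by downward induction on $l$ that a valid call with fixed $(u,z)$ maps independent samples of the first phase of $I$ to independent samples of the last. For $l=L$ the pair $(u,z)$ fits, and Lemma 5(c) applies.

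For $l<L$, consider a piece from $\pi$ to $\pi'$, and suppose that the two halves have joint law $\pi^{\otimes}\times\pi^{\otimes}$. Condition on the second half. Except with negligible probability, $z'$ is an estimate, and then the recursive call is valid. The first half still has law $\pi^\otimes$ under the conditioning. By induction, the joint law is mapped to $\pi'^{\otimes}\times\pi^\otimes$. Now condition on the first half and repeat the argument to reach $\pi'^\otimes\times\pi'^\otimes$. There are at most $D^C$ calls and runs, so the total failure probability is negligible.

*Cost of the runs.* Each of the $\widetilde O(1)$ particles receives one run per step. By (3) and Lemma 5(c), the runs of an epoch cost
$$N\cdot\widetilde O\big(mn+n\sqrt{mn/\theta}\big)=\widetilde O(mn^{3/2}).$$

*Cost of the updates.* Suppose that a valid call with $l\ge1$ changes coordinate $i$. Then $\log h_i$ varies by at least $0.4$ within $I$. By Lemma 3(b), the number of changed coordinates is $p\le Cmk_l^2/N^2$. This bound also holds for $l=0$.

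If $p\le n$, Woodbury's formula gives $B(u')$ from $B(u)$ at cost $O(mn(1+p)^{3/8})$, by multiplying $p\times p$ blocks. If $p>n$ or $l=0$, we recompute it at cost $O(mn^{11/8})$. Level $l$ makes at most $4^{l+1}N/k_{l+1}$ updates, and $k_{l+1}\ge k_l^{3/4}/2$. Its cost is therefore
$$\widetilde O\Big(\frac N{k_l^{3/4}}\,mn\min\Big\{1+\frac{mk_l^2}{N^2},\,n\Big\}^{3/8}\Big)\le\widetilde O\Big(mn\min\big\{N+m^{3/8}N^{1/4},\ Nn^{3/8}\big\}\Big).$$
Since $N=\widetilde O(\sqrt n)$, this is within the claimed bound.

*The output.* In the last phase, accept each particle with probability $\mathbf 1_{K'}(x)e^{U(x)-1}$, and return the first one accepted. By Lemma 3(d), an exact sample is accepted with probability at least $e^{-2}/2$, and it is then uniform on $K'$.

Count the error of the Gaussian initialization and the rejection of all particles as failures too. The failure probability is then at most $\epsilon/10$. Let $\mathcal T$ be our bound on the expected cost without failure, and abort after $10\mathcal T/\epsilon$ operations. The expected cost is now at most $2\mathcal T$. By Markov's inequality, the TV error is at most $\epsilon/10+\epsilon/10+\epsilon/D$. $\square$

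## 4 Volume computation

Estimating the volume takes up to $\widetilde O(m/\epsilon^2)$ runs. We simulate them together, using fast matrix multiplication.

**Theorem 2.** *There is an algorithm that, given $A$, $R$ and $\epsilon$, returns $(1\pm\epsilon)\mathrm{vol}(K)$ with probability at least $3/4$, at cost $\widetilde O(m^{43/16}/\epsilon^2)$.*

A few trajectories with many reflections could delay the whole batch. The following lemma, proved in Appendix D, controls them.

**Lemma 6.** *In Lemma 5, let $F$ be the number of reflections of a stationary trajectory, and let $\vartheta:=\min\{\theta,1\}$. There is a number $\bar F=\widetilde O(m/\sqrt\vartheta)$ such that, after excluding one event of negligible probability, $\mathbb P(F>t\bar F)\le32/t^3$ for all $t\ge4$.*

*Proof of Theorem 2.* Run the sampler once, at cost $\widetilde O(m^{5/2})$, and record an estimate $z^{(j)}$ for every phase. Condition on these estimates and use fresh randomness from now on. A phase shared by two epochs uses the parameters of the later one.

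*Step 1: the matrices.* Number the phases of an epoch $0,\dots,N$. The *parent* $j^-$ of $j>0$ is obtained by clearing the lowest nonzero binary digit of $j$. Set $u^{(0)}=z^{(0)}$. Form $u^{(j)}$ from $u^{(j^-)}$ by replacing coordinate $i$ with $z_i^{(j)}$ whenever $|\log(z_i^{(j)}/z_i^{(j^-)})|>1/\Lambda$. The tree has depth at most $\Lambda$, so $\|\log u^{(j)}-\log z^{(j)}\|_\infty\le1$, and $(u^{(j)},z^{(j)})$ fits phase $j$.

Say that $j$ has level $l$ if $j-j^-=2^l$. There are at most $N/2^l$ such indices. By Lemma 3(b), each changes $p_j=\widetilde O(m4^l/N^2)$ coordinates. Hence $\sum_jp_j=\widetilde O(m)$.

Put $P_j:=AB(u^{(j)})$. Woodbury's formula expresses $P_j-P_{j^-}$ as the product of an $m\times p_j$ and a $p_j\times m$ matrix. We store these factors, all $P_j$, and all $B(u^{(j)})$. The cost is
$$O(m^{19/8})+\sum_jO\big(m^2(1+p_j)^{3/8}\big)=\widetilde O(m^{5/2}).$$

Now suppose that each of $b$ vectors is to be multiplied by the matrix $P_j$ of its own phase. Write $P_j$ as $P_0$ plus at most one difference per level. Applying a difference with inner dimension $p$ to $b'$ vectors costs $O(m(pb'^{3/8}+b'p^{3/8}))$, using square blocks of side $\min\{p,b'\}$. Summing over the tree, all $b$ products cost
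$$\widetilde O\big(m^2b^{3/8}+m^{11/8}b\big). \tag{6}$$

*Step 2: the estimator.* Now let $j=0,\dots,J$ range over all phases, with potentials $U_j$ and normalizing constants $Z_j$. Put $w_j:=e^{U_j-U_{j+1}}$ for $j<J$, and $w_J:=\mathbf 1_{K'}e^{U_J}$. Then
$$\mathrm{vol}(K')=Z_0\prod_j\mathbb E_{\pi_j}w_j .$$
Move one fresh particle through all phases, at cost $\widetilde O(m^{5/2})$, and record its positions $X_j$. By Lemmas 3(c) and 5, outside an event of probability $C\epsilon/D$, each $X_j$ has law at most $\tilde\pi_j$. From $X_j$, start $b_j:=\lceil C_1\Lambda N/\epsilon^2\rceil$ independent runs for phase $j$, where $C_1$ is a large constant. Average $w_j$ over their endpoints. Return the product of the averages times the approximation of $Z_0$ in Lemma 3(c).

By Lemma 5(b), we may analyze the exact chain and replace $w_j$ by $w_j\mathbf 1_\Omega$. Put $f_j:=w_j\mathbf 1_\Omega/\mathbb E_{\pi_j}w_j$. Lemmas 3(a,d) and 5(a), together with Cauchy–Schwarz, give
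$$\mathbb E_{\tilde\pi_j}f_j^2\le C,\qquad |\mathbb E_{\tilde\pi_j}f_j-1|\le D^C\sqrt\delta .$$
Given all the $X_j$, the averages of the $f_j$ are independent. By Lemma 4 and Chebyshev's inequality, their conditional means are all $1\pm D^C\sqrt\delta$, except with negligible probability.

The sum of their conditional variances has expectation at most $C\sum_j1/b_j\le C\epsilon^2/C_1$. It is therefore at most $\epsilon^2/1000$ with probability at least $0.95$. In that case the product has conditional mean $1\pm\epsilon/10$ and conditional variance at most $\epsilon^2/400$. By Chebyshev's inequality and Lemma 3(c,d), the answer is correct with probability at least $0.9$.

*Step 3: the simulation.* An epoch has $b=\widetilde O(m\vartheta/\epsilon^2)$ runs. We perform their iterations together, storing only $(s,\dot s)$. A velocity refreshment takes one product with $P_j$, and so does the constant acceleration. A reflection adds a multiple of a column of $P_j$ to $\dot s$.

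Let $W:=m^{5/16}$ and $k:=\lceil\bar F/W\rceil$, and proceed in rounds. In a round, every unfinished trajectory advances until it ends or has made $k$ further reflections. A check costs $O(k+\log m)$, because it needs only the state at the start of the round and one entry of $P_j$ for each reflection since then. At the end of the round, two products with $P_j$ bring $s$ and $\dot s$ up to date.

By Lemma 5(b), the expected cost of the checks is
$$\widetilde O\Big(b\cdot\frac m{\sqrt\vartheta}\cdot k\Big)=\widetilde O\Big(\frac{m^3}{W\epsilon^2}\Big).$$
By Lemma 6, the expected number of trajectories active in round $t$ is at most $Cb\min\{1,(W/t)^3\}$. Apply (6) and Jensen's inequality, and sum over $t$. The series converges because $3\cdot\frac38>1$, so the products cost
$$\widetilde O\big(W(m^2b^{3/8}+m^{11/8}b)\big)=\widetilde O(Wm^{19/8}/\epsilon^2).$$
Both expectations are taken outside the failure events, and both are $\widetilde O(m^{43/16}/\epsilon^2)$. Aborting at $100$ times the expected bound completes the proof. $\square$

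## 5 Discussion and outlook

Long integration times take polytope sampling below the limit that isoperimetry sets for diffusions, and they do so in total running time. Our bounds count operations on real numbers and dense matrices. They rely on fast matrix multiplication and hide large powers of the logarithm. We have not analyzed bit complexity or run experiments.

For $m=O(n)$, Theorem 1 matches Vaidya's bound for linear programming, but not the matrix multiplication time of Cohen et al. (2021). Two questions remain. Can a polytope be sampled in matrix multiplication time? And can it be sampled with $\widetilde O(\sqrt m)$ linear system solves, which would give faster algorithms for sparse and graph-structured constraints?

## A Proofs of lemmas in Section 2

*Proof of Lemma 1.* The force is Lipschitz and reflections preserve $\|v\|_M$. So the rates are bounded on bounded time intervals, and the process does not explode.

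Put $\mathcal H:=V(x)+\frac12\|v\|_M^2$. A path is described by its initial state and by the times and labels of its reflections. Its density is proportional to
$$\exp\Big(-\mathcal H_0-\int_0^T\sum_i\lambda_i(x_t,v_t)\,dt\Big)\prod_{\text{reflections}}\lambda_i(x_t,v_{t-}).$$
For fixed times and labels, the map from initial to final state preserves Lebesgue measure. Reversal leaves the product unchanged, because a reflection negates $a_i^\top v$. It leaves the exponent unchanged because
$$\dot{\mathcal H}=\sum_ig_ia_i^\top v=\sum_i\big(\lambda_i(x,v)-\lambda_i(x,-v)\big).$$
This proves the reversal symmetry for every $T$, and stationarity follows. $\square$

*Proof of Lemma 2.* (a) The variable $s_i$ is nonnegative and log-concave. The three bounds hold for every such variable; see, respectively, Karlin et al. (1961), Lovász & Vempala (2007, Section 5), and Latała (1999).

(b) The Brascamp–Lieb inequality on a convex domain states that $\mathrm{Var}(f)\le\mathbb E[\nabla f^\top(\nabla^2U)^{-1}\nabla f]$ (see Bobkov & Ledoux, 2000). Here $\nabla^2U=\theta H(s)$, and
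$$y^\top H(s)^{-1}y=\min_{A^\top\xi=y}\sum_is_i^2\xi_i^2 .$$
Take $f=y^\top x$, insert the minimizer $\xi$ for $s=h$, and use $\mathbb Es_i^2\le2h_i^2$.

(c) The bound $\mathrm{Var}(U)\le n$ holds for every log-concave density on $\mathbb R^n$ (Fradelizi et al., 2016). The second bound follows from Brascamp–Lieb and $\nabla\phi^\top H(s)^{-1}\nabla\phi\le m$. The identity follows by integrating $\mathrm{div}(xe^{-U})$, since $e^{-U}$ vanishes on $\partial K$ and has an integrable gradient. $\square$

*Proof of Lemma 3.* Write an epoch as $U_t=U_0-tY$ for $t\in[0,1]$, and extend it to $t\in[-\frac12,\frac32]$. In the three stages, $(2-t)Y$ equals $U_t$, $\beta_t\psi$ and $\theta_t\phi$, respectively. Lemma 2(c), with $\beta\psi=U-\theta\phi$ in the second stage, gives
$$\mathrm{Var}_t(Y)\le32\min\{n,m\theta_0\}\le N^2/\Lambda^2 .$$

(a) The function $\zeta(t):=\log\int_Ke^{-U_t}$ has $\zeta''=\mathrm{Var}_t(Y)$. For $\Delta=\pm1/N$, convexity and Taylor's theorem give
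$$\log\mathbb E_{\pi_t}(\pi_{t+\Delta}/\pi_t)^\Lambda\le\zeta(t+\Lambda\Delta)-\zeta(t)-\Lambda\Delta\,\zeta'(t)\le\tfrac12 .$$
Also $|\dot h_i|=|\mathrm{Cov}_t(s_i,Y)|\le\sigma_iN/\Lambda$. With $\sigma_i\le h_i$, this gives the second claim. Consequently $\rho_i$ changes by a factor of at most two within a step, and $\sigma_i\le\sqrt2\rho_i$ gives the third claim.

(b) By Lemma 2(b) and Cauchy–Schwarz, for $t\in[0,1]$,
$$\|\dot h/h\|_2=\|\mathrm{Cov}_t(x,Y)\|_{H(h)}\le\sqrt{2\mathrm{Var}_t(Y)/\theta_t}\le12\sqrt m .$$

(c) With $y=Ax$, we have $U-\Theta m=\Theta\sum_i(y_i-\log(1+y_i))$. On the ellipsoid $\|y\|\le\Theta^{-2/5}$, this differs from $\Theta\|y\|^2/2$ by at most $\Theta^{-1/5}$. Outside the ellipsoid it is at least $\Theta^{1/5}/4$, by convexity. Its mean is at most $\mathbb E\langle\nabla U,x\rangle=n$. By Markov's inequality, both $\pi$ and the Gaussian give mass at most $4n\Theta^{-1/5}\le4\epsilon/D$ to the outside. Both claims follow.

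(d) We have $s_i\le R$ on $K$ and $s_i\ge D^{-2}$ on $K'$. Insert $\theta\le1/(m\Lambda)$ and $\beta\le D^{-2}$. Finally, $(1-D^{-2})^n\ge1-\epsilon/D$. $\square$

## B Proof of Lemma 4

We use the usual test function of hypocoercivity (Dolbeault et al., 2015; Andrieu et al., 2021), together with forward and backward martingales (Lyons & Zheng, 1988).

Change coordinates so that $M=I$, and put $e_i:=a_i/r_i$. The operator $\Delta-\nabla V\cdot\nabla$ is essentially self-adjoint on $C_c^\infty$ (Bakry et al., 2014, Section 3.2), and its kernel consists of the constants. By density, it suffices to treat $f=-\Delta w+\nabla V\cdot\nabla w$ with $w\in C_c^\infty$. Bochner's identity gives
$$\|f\|^2=\mathbb E\|\nabla^2w\|_F^2+\mathbb E\,\Xi,\qquad \Xi:=\sum_id_i(a_i\cdot\nabla w)^2. \tag{7}$$
Let $G:=v\cdot\nabla w(x)$. The first condition in (4) gives $\|G\|\le\tau\|f\|$.

*The even part of the drift.* Reflection $i$ changes $G$ by $-2(e_i\cdot v)(e_i\cdot\nabla w)$. Let $\mathcal L$ be the generator of (1)–(2), and let $\mathcal A$ be the part of $\mathcal LG$ that is even in $v$. Then
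$$\mathcal A=v^\top(\nabla^2w-S)v-\Big(\nabla V-\sum_ig_ia_i\Big)\cdot\nabla w,\qquad S:=\sum_ig_i(a_i\cdot\nabla w)\,e_ie_i^\top .$$
Hence $\mathbb E[\mathcal A\mid x]=-f$ and $\mathrm{Var}(\mathcal A\mid x)=2\|\nabla^2w-S\|_F^2$.

For a symmetric matrix $X$, Cauchy–Schwarz and the third condition in (4) give
$$\langle S,X\rangle^2\le\Xi\sum_i\frac{g_i^2}{d_i}\,e_i^\top X^2e_i\le\tau^2\,\Xi\,\|X\|_F^2 .$$
So $\|S\|_F^2\le\tau^2\Xi$, and (7) yields $\|\mathcal A\|^2\le5\tau^2\|f\|^2$.

*Its time integral.* Along the stationary process, $\mathcal M_t:=G_t-G_0-\int_0^t\mathcal LG$ is a martingale. A standard normal variable $y$ has $\mathbb Ey_+^3\le1$. The second condition in (4) therefore gives
$$\mathbb E\mathcal M_T^2=4T\,\mathbb E\sum_i\lambda_i(e_i\cdot v)^2(e_i\cdot\nabla w)^2\le4T\,\mathbb E\sum_i\frac{|g_i|}{r_i}(a_i\cdot\nabla w)^2\le4T\tau\|f\|^2 .$$
By Lemma 1, the corresponding martingale $\mathcal M'$ of the reversed process obeys the same bound. Since $G$ is odd in $v$,
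$$\int_0^T\mathcal A_t\,dt=G_T-G_0-\tfrac12(\mathcal M_T+\mathcal M'_T).$$
The $L^2$ norm of the right side is at most $(2\tau+2\sqrt{T\tau})\|f\|\le\frac T2\|f\|$.

*Conclusion.* Splitting $f(x_t)$ into $f(x_0)$ and $f(x_t)-f(x_0)$, we obtain
$$T\|f\|^2=-\int_0^T\mathbb E[f(x_t)\mathcal A_t]\,dt\le\frac T2\|f\|^2+\sqrt5\,\tau\|f\|\int_0^T\|f(x_t)-f(x_0)\|\,dt .$$
Write $Q=(I+Q_0)/2$, where $Q_0$ performs steps 2 and 3 of Algorithm 1. By Jensen's inequality,
$$2\langle f,(I-Q_0)f\rangle=\frac1T\int_0^T\|f(x_t)-f(x_0)\|^2dt\ge\frac{\|f\|^2}{20\tau^2}.$$
Finally, $\|Qf\|^2\le\frac12\|f\|^2+\frac12\langle f,Q_0f\rangle$, which gives the claim. $\square$

## C Proof of Lemma 5

Since $(u,z)$ fits $\pi$, Lemmas 2 and 3 give $z_i/h_i\in[0.9,1.1]$, $\ |z_i-h_i|\le2\rho_i$, and $\rho_i\le e^{L+1}r_i$. Together with the definition of $M$, this yields
$$\Lambda\sigma_i+|z_i-h_i|\le\Gamma r_i,\qquad r_i\le\frac{u_i}{\sqrt\theta}\le Dh_i,\qquad \theta\sum_i\frac{r_i^2}{u_i^2}=n. \tag{8}$$
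Put $\Psi:=\sum_i\delta r_i/s_i$ and
$$\Phi:=\max\Big\{\frac\Psi\Lambda,\ \max_i\frac{s_i}{2\Lambda z_i},\ \max_i\frac{|s_i-z_i|}{\Gamma r_i}\Big\},\qquad \Omega:=\{\Phi\le2\},$$
with $\Phi=\infty$ outside the interior of $K$.

*The instance.* Let $\ell_i(s):=-\theta\log s+\delta r_i/s$ on the interval $I_i:=[\delta r_i/(3\Lambda),\,6\Lambda z_i]$. Extend $\ell_i$ smoothly to $\mathbb R$, with a second derivative that is bounded and at least $\frac12\min_{I_i}\ell_i''$. Put $V:=\beta\psi+\sum_i\ell_i(s_i)$.

The set $\mathcal B:=\{x:s_i\in I_i\text{ for all }i\}$ contains $\{\Phi\le3\}$. By dominated convergence, we can make the extensions so steep that $\tilde\pi(\mathcal B^c)\le\delta^3$. Finally, multiply the functions $g_i$ in (5) by a smooth cutoff with values in $[0,1]$ that equals one on $\Omega$ and is supported in $\{\Phi<3\}$. These modifications enter only the analysis.

*Verification of (4).* Everywhere, $d_i=\ell_i''(s_i)\ge\theta/(22\Gamma^2u_i^2)$, which gives the first condition. The other two concern only $\{\Phi\le3\}$, where $d_i=\theta/s_i^2+2\delta r_i/s_i^3$. There, since $\delta\le\theta$,
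$$|g_i|\le\frac\theta{s_i^2}\Big(\frac{s_i}{z_i}|s_i-z_i|+r_i\Big)\le(18\Lambda\Gamma+1)r_id_i\le\tau r_id_i .$$
By Cauchy–Schwarz,
$$\frac{g_i^2}{d_i}\le\frac{\theta(s_i-z_i)^2}{z_i^2}+\frac{\delta r_i}{2s_i}.$$
Since $a_ia_i^\top/r_i^2\preceq M$, the sum in the third condition is at most $9\Gamma^2\theta H(z)+\frac32\Lambda M\preceq\tau^2M$.

*Part (a).* On $\mathcal B$, the density $\tilde\pi$ is proportional to $\pi e^{-\Psi}$. By Lemma 2(a) and (8), $\mathbb E_\pi\min\{1,\Psi\}\le CmD\Lambda\delta$, and $\pi(\mathcal B^c)$ is negligible. Thus $\mathbb E_\pi[e^{-\Psi};\mathcal B]$ differs negligibly from one. It follows that $\mathrm{TV}(\pi,\tilde\pi)$ is negligible and that $\tilde\pi\le2\pi e^{-\Psi}$ on $\mathcal B$. The tail bound in Lemma 2(a) and (8) now give
$$\tilde\pi(\Phi\ge1)\le\delta^3+2e^{-\Lambda}+4me^{1-\Lambda}\le Cm\delta^3. \tag{9}$$

*Part (b).* Call a state *good* if $x\in\Omega$ and $|\dot s_i|\le\Lambda r_i$ for all $i$. We first show that a stationary trajectory is good throughout $[0,T]$, except with negligible probability.

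On $\{\Phi\le3\}$ we have $r_i/s_i\le3\Lambda/\delta$. So on this set, both $r_i|g_i|$ and the Lipschitz constant of $\Phi$ in the norm $\|\cdot\|_M$ are at most $D^C/\delta$. To leave $\Omega$, the trajectory must start in $\{\Phi\ge1\}$ or cross $\{1\le\Phi\le2\}$. By stationarity and Markov's inequality, this has probability at most
$$\big(1+T\sqrt n\,D^C/\delta\big)\,\tilde\pi(\Phi\ge1),$$
which is negligible by (9).

While the trajectory is in $\Omega$, each $\dot s_j$ is affine in time between reflections. It therefore suffices to bound it at times $0$ and $T$ and on both sides of each reflection. The endpoints are covered by Gaussian tails. By Cauchy–Schwarz, the expected number of reflections at which some $|\dot s_j|$ exceeds $\Lambda r_j$ is at most
$$T\sum_i\sup_x r_i|g_i|\cdot\big(4me^{-\Lambda^2/2}\big)^{1/2},$$
which is negligible.

On $\{\Phi\le3\}$ we also have
$$\Lambda r_i|g_i|\le\nu_i/s_i. \tag{10}$$
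So good states satisfy $|\dot s_i|\le\nu_i$ and $\lambda_i\le\nu_i/s_i$. Between checks of constraint $i$, this gives $s_i\in[\hat s/2,3\hat s/2]$ and $\lambda_i\le2\nu_i/\hat s$. The lazy simulation is thus an exact Poisson thinning until the first state that is not good.

Each completed interval between checks contributes at least $\frac13\min\{1,\mathcal E\}$ to $\int\nu_i/s_i\,dt$. By Wald's identity, the expected number of checks of $i$ while the state remains good is at most $C+CT\,\mathbb E_{\tilde\pi}[\nu_i/s_i;\Phi\le3]$.

On $\{\Phi\le3\}$ we have $s_i\ge\max\{z_i-3\Gamma r_i,\ \delta r_i/(3\Lambda)\}\ge\delta^2h_i$. Summing the small-ball bound of Lemma 2(a) over dyadic scales gives $\mathbb E_{\tilde\pi}[1/s_i;\Phi\le3]\le C\Lambda/h_i$. Hence, by (8) and Cauchy–Schwarz,
$$\sum_i\mathbb E_{\tilde\pi}\Big[\frac{\nu_i}{s_i};\Phi\le3\Big]=\widetilde O\Big(\sum_i\frac{r_i}{h_i}+\theta\sum_i\frac{r_i^2}{h_i^2}\Big)=\widetilde O\big(\sqrt{mn/\theta}+n\big). \tag{11}$$

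*Part (c).* Let $\pi'$ be a neighbor. Lemma 3(a) gives $\pi'(\pi'/\pi>8)\le e\,8^{1-\Lambda}$. With part (a), the measure $\min\{\pi',8\tilde\pi\}$ misses only negligible mass, and we declare the remainder a failure. From this measure, every probability and expectation is at most eight times its stationary value. By Lemma 4, applied to the adjoint of $Q$, a run ends within negligible TV distance of $\tilde\pi$, and hence of $\pi$.

Given $B(u)$, the numbers $r_i$ and the acceleration cost $O(mn)$. So does a velocity, which we draw as $\theta^{-1/2}B(u)\,\mathrm{diag}(u)^{-1}\xi$ with $\xi\sim\mathcal N(0,I_m)$. With a priority queue, a check or a reflection costs $O(n+\log m)$. Part (b) now gives the stated time. $\square$

## D Proof of Lemma 6

We work on the event that the trajectory is good throughout, in the sense of Appendix C. Call a reflection at constraint $i$ *near* if $s_i\le h_i/2$, and *far* otherwise. Let $y:=\dot s_i/r_i$ be its normalized incoming velocity.

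*Far reflections.* By (5) and (8), their total rate is at most $\widetilde O(\theta\sum_ir_i^2/h_i^2)=\widetilde O(n)$ at all times. By comparison with a Poisson variable, there are $\widetilde O(n)$ of them, except with negligible probability.

*Near reflections.* A near reflection requires $2\Gamma r_i\ge h_i/3$. By (8), this is possible only if $\theta=\widetilde O(1)$, so assume that this holds.

Let $\bar x:=\mathbb E_\pi x$ and $\mathcal J:=(x-\bar x)^\top Mv$. In a good state, (8) gives $\|v\|_M^2\le\Lambda^2n$ and $\|x-\bar x\|_M^2\le9\Gamma^2n$. So $|\mathcal J|=\widetilde O(n)$.

Since $\beta\le\theta$, we have $\langle\nabla U,x\rangle\ge\beta\psi-2m\theta$. Lemma 2(c) then gives $\beta\sum_ih_i\le n+2m\theta$. Using $|s_i-h_i|\le5\Lambda h_i$, we find that between reflections
$$|\dot{\mathcal J}|\le\|v\|_M^2+\sum_i\Big(\beta+\frac\theta{z_i}\Big)|s_i-h_i|=\widetilde O(m).$$

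A reflection changes $\mathcal J$ by $-2y(s_i-h_i)/r_i$, which is at most $6\Lambda\Gamma$ in absolute value. At a near reflection $g_i<0$, so $y<0$, and $\mathcal J$ decreases by at least $|y|h_i/r_i\ge|y|\sqrt\theta\,e^{-L-1}$. Summing all changes of $\mathcal J$ over $[0,T]$ gives
$$\sum_{\text{near}}|y|=\widetilde O(m/\sqrt\vartheta).$$

*Grazing reflections.* Under the stationary law, $\dot s_i/r_i$ is standard normal and independent of $x$. So the expected number of reflections with $|y|\le y_0$ is at most $y_0^2\,T\sum_i\mathbb E_{\tilde\pi}[r_i|g_i|]$. By (10) and (11), this is $y_0^2\,\widetilde O(m/\sqrt\vartheta)$.

Choose $\bar F=\widetilde O(m/\sqrt\vartheta)$ to dominate the three $\widetilde O$ bounds above, and let $t\ge4$. There are at most $t\bar F/4$ far reflections, and at most $t\bar F/4$ near reflections with $|y|>4/t$. So $F>t\bar F$ forces at least $t\bar F/2$ reflections with $|y|\le4/t$. By Markov's inequality, this has probability at most $32/t^3$. $\square$
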